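\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\F}{\mathcal{F}}
\newcommand{\model}{\mathcal{F}^{n,p}_{d}}
\newcommand{\prob}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\cut}[1]{\|#1\|_{\square}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\begin{document}

\title{An Expected Polynomial-Time Algorithm for Random Weighted $d$-CNF Satisfiability below a Linear Weight Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weighted $d$-CNF satisfiability problem (WEIGHTED $d$-SAT) asks for a satisfying assignment with exactly $k$ true variables. In Gao's random model, each set of $d$ out of $n$ variables carries, with probability $p$, a random clause having a negated literal. Gao gave a fixed-parameter algorithm that succeeds with high probability when $k$ is fixed and $p=c\log n/n^{d-1}$.

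We show that, for fixed $d$, the weight may grow linearly with $n$. There is an $\varepsilon=\varepsilon(d)>0$ such that, for every $p$ and every $k\le\varepsilon n$, a deterministic algorithm that never errs solves the problem in expected polynomial time. When $pn^{d-1}\to\infty$, which includes Gao's densities, the range extends to $k\le(1-o(1))n/(d-1)$ and the solutions are counted exactly. For $d\ge3$, the sum-of-squares method cannot improve the constant $1/(d-1)$ at Gao's densities: if $2(d-1)$ divides $n$, then with high probability it needs degree $\Omega(n/\log^3n)$ to refute any weight between $n/(d-1)$ and $n-n/(d-1)$.
\end{abstract}

\section{Introduction}

Parameterized complexity explains the difficulty of a problem through a parameter such as the size of the solution \cite{df}. A W[1]-complete problem is not expected to have a fixed-parameter algorithm in the worst case, but it may have one on random inputs. This happens, for example, for the clique problem on random graphs \cite{ffh}.

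Gao \cite{gao-aaai,gao} began the study of random instances of WEIGHTED $d$-SAT, the W[1]-complete problem of deciding whether a $d$-CNF formula has a satisfying assignment of weight $k$. The random formula, denoted here by $\model$, is defined in Section~2. The main theorem of \cite{gao} states that for fixed $k$ and $p=c\log n/n^{d-1}$, an $O(k^2n+n^{O(1)})$-time algorithm succeeds with high probability. The same paper treats the weight $k\log n$ (MINI-WEIGHTED $d$-SAT) when $c>k(2^d-1)(d-1)!$, and suggests that hard instances are to be expected for this variant. The journal version \cite{gao-aij} gives an $O(d^knm)$-time algorithm, where $m$ is the number of clauses.

In this work we raise the weight from logarithmic to linear, allow all densities, and replace success with high probability by an always-correct algorithm of polynomial expected running time. We measure the density by
\[
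\lambda=\frac{p}{2^d-1}\binom{n-1}{d-1},
\]
so that the densities in \cite{gao} are those with $\lambda=\Theta(\log n)$. Our main result is the following.

\begin{theorem}\label{th-main}
For every $d\ge2$ there are a constant $C$ and a deterministic algorithm with the following properties. Given any $d$-CNF formula and any $0\le k\le n$, the algorithm returns the number of satisfying assignments of weight $k$, and one of them if the number is positive. For every $0<p\le1$ and every $k$ with
\begin{equation}\label{eq-range}
\min(k,n-k)\le\Bigl(1-\frac{C}{\sqrt\lambda}\Bigr)\frac{n}{d-1},
\end{equation}
its expected running time on $(\model,k)$ is bounded by a polynomial in $n$ that depends only on $d$. The bound holds even if $k$ is chosen in this range after the formula has been drawn.
\end{theorem}

For $p=c\log n/n^{d-1}$ with any $c>0$, the theorem covers all $k\le(1-O(1/\sqrt{\log n}))\,n/(d-1)$. For $d=2$ and $\lambda\ge4C^2$, it covers every $k$. The range \eqref{eq-range} is empty when $\lambda<C^2$, but a separate argument for sparse formulas removes the condition on the density.

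\begin{theorem}\label{th-all}
For every $d\ge2$ there are $\varepsilon>0$ and a deterministic algorithm that, on every instance of WEIGHTED $d$-SAT, finds a satisfying assignment of weight $k$ or correctly reports that there is none. For every $0\le p\le1$ and every $k\le\varepsilon n$, its expected running time on $(\model,k)$ is bounded by a polynomial in $n$ that depends only on $d$.
\end{theorem}

In particular, random instances of MINI-WEIGHTED $d$-SAT with a fixed parameter are easy at every density. For $d\ge3$ we also give evidence that the constant $1/(d-1)$ is the right one. If $1\le\lambda\le n^{1/2-\zeta}$ for a fixed $0<\zeta<1/2$, and $2(d-1)$ divides $n$, then with high probability the sum-of-squares method needs degree $\Omega(n/\lambda^{2/(1-\zeta)})$ to refute any weight with $\min(k,n-k)\ge n/(d-1)$.

Two other lines of work are close to ours. The first concerns planted instances, since $\model$ is a planted formula whose planted assignment is all-zero. Finding a core and searching the small components outside it goes back to Alon and Kahale \cite{ak}, and was carried over to satisfiability by Flaxman \cite{flaxman}. Krivelevich and Vilenchik \cite{kv} obtained expected polynomial time for planted 3-SAT, and Coja-Oghlan, Krivelevich and Vilenchik \cite{ckv} described the single cluster of solutions of a dense satisfiable formula. We use this scheme, including the device of searching exhaustively for a small exceptional set. The task in those papers is to find some solution. Ours also requires a proof, for the formula at hand, that no solution of the given weight has been missed.

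The second line concerns refutation under a cardinality constraint, studied by Kothari, O'Donnell and Schramm \cite{kos}. Hsieh, Mohanty and Xu \cite{hmx} rule out unbalanced solutions of ordinary random formulas with $n^{(d-1)/2+\Omega(1)}$ clauses. Chan, d'Orsi and Xu \cite{cdx} show that pairwise independence with biased marginals governs the sum-of-squares refutation of sparse random constraint problems, and they certify bounds for assignments of a prescribed bias. The constant $1/(d-1)$ is what their criterion gives for a clause with one negated literal. We therefore claim no novelty for refuting, with high probability, a weight $\kappa n$ with constant $0<\kappa<1/(d-1)$. The certificates in \cite{hmx,cdx} show that many clauses must be violated. At sublinear weights, however, all but a vanishing fraction of the clauses of $\model$ can be satisfied, and the instance may well have solutions. Our main contribution is an exact treatment of all the small weights, with tail bounds strong enough to control the expected time.

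Section~2 describes the model and the tools. Section~3 presents the algorithm W-COUNT and proves it correct. Section~4 bounds its expected running time, and Section~5 discusses what remains open. Theorem~\ref{th-all} is proved in Appendix~A and the lower bound in Appendix~B.

\section{Preliminaries and the Random Model}

Throughout, $d\ge2$ is fixed and constants may depend on $d$. Logarithms are natural, and ``with high probability'' means with probability $1-o(1)$ as $n\to\infty$.

\subsection{Weighted Satisfiability and its Random Model}

Let $X$ be a set of $n\ge d$ Boolean variables. A $d$-CNF formula is a set of clauses, each a disjunction of $d$ literals on distinct variables. A clause is \emph{monotone} if none of its literals is negated. We identify an assignment with its set $S\subseteq X$ of true variables, so that its weight is $|S|$. A satisfying assignment is called a \emph{solution}.

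\begin{definition}[\cite{gao}]
In the random formula $\model$, each $d$-subset of $X$ independently carries a clause with probability $p$. That clause is uniform among the $2^d-1$ non-monotone clauses on the subset.
\end{definition}

The distribution does not depend on $k$, so we omit $k$ from the notation $\F^{n,p}_{k,d}$ of \cite{gao}. Our analysis needs only the following property.

\begin{definition}
Let $q=\lambda/\binom{n-1}{d-1}$. A random formula is \textbf{$\lambda$-admissible} if the $d$-subsets of $X$ independently carry at most one clause each, every clause appears with probability at most $q$, and every clause with exactly one negated literal appears with probability exactly $q$.
\end{definition}

The formula $\model$ is $\lambda$-admissible. So is the formula obtained from it by negating every literal, because a clause with exactly one positive literal is not monotone.

\subsection{Residual Graphs and Support Matrices}

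In the \textbf{residual graph} of a formula, two variables are adjacent if some clause contains both. A set of variables is \emph{connected} if it induces a connected subgraph, and the \emph{components} of a set are those of the subgraph it induces.

As in the literature on planted formulas \cite{flaxman,kv}, we say that $x$ \textbf{supports} a clause of the form $\overline{x}\vee y_1\vee\cdots\vee y_{d-1}$. Let $\sigma(x)$ be the number of clauses of the formula supported by $x$, and put
\[
\sigma(U)=\sum_{x\in U}\sigma(x),\qquad \ell=\frac{\sigma(X)}{n},\qquad
R=\max_{U\subseteq X}\bigl(\ell|U|-\sigma(U)\bigr).
\]
The maximum is attained at $U=\{x:\sigma(x)<\ell\}$, so $R$ is easy to compute.

The \textbf{support matrix} $A$ is symmetric and has zero diagonal. For $x\ne y$, the entry $A_{xy}$ counts the clauses that contain both variables and are supported by one of them. Its centered version is
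\[
M=A-\frac{2(d-1)\ell}{n-1}(J-I),
\]
where $J$ is the all-ones matrix. For a matrix $N$ write $N(U,V)=\sum_{x\in U,y\in V}N_{xy}$ and $\cut{N}=\max_{U,V}|N(U,V)|$.

Let $a(U)=A(U,U)/2$. This counts the pairs formed by a clause supported by a variable of $U$ and a positive variable of that clause lying in $U$. For disjoint $U$ and $V$,
\begin{equation}\label{eq-add}
a(U\cup V)=a(U)+a(V)+A(U,V).
\end{equation}
Since $(|U|-1)/(n-1)\le|U|/n$, the definition of $M$ gives
\begin{equation}\label{eq-mix}
a(U)\le\frac12M(U,U)+\frac{(d-1)\ell|U|^2}{n}.
\end{equation}

In a $\lambda$-admissible formula, $\E\,\sigma(x)=\lambda$ and $\E A_{xy}=2q\binom{n-2}{d-2}=2(d-1)\lambda/(n-1)$ for $x\ne y$. Each of $\sigma(U)$, $a(U)$ and $A(U,V)$ is a sum of independent contributions, one for each $d$-subset. The contributions lie in $[0,1]$, $[0,d]$ and $[0,2d]$ respectively.

\subsection{Three Known Tools}

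\begin{lemma}[Bernstein and Chernoff bounds]\label{lem-chernoff}
Let $Y$ be a sum of independent random variables with values in $[0,b]$, and let $\E Y\le\mu$. Then
\begin{enumerate}
\item[(a)] $\prob{|Y-\E Y|\ge t}\le2\exp(-t^2/(3b\mu))$ for $0<t\le\mu$;
\item[(b)] $\prob{Y\ge t}\le(e\mu/t)^{t/b}$ for $t>0$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Alon and Naor \cite{an}]\label{lem-an}
There are an absolute constant $\kappa_1$ and a deterministic polynomial-time algorithm that, given a rational matrix $N$, computes a number $\Gamma$ with $\cut{N}\le\Gamma\le\kappa_1\cut{N}$.
\end{lemma}

\begin{lemma}[Bilu and Linial {\cite[Lemma 3.3]{bl}}]\label{lem-bl}
There is an absolute constant $\kappa_2$ such that the following holds for $0<\alpha\le D$. Let $N$ be a real symmetric matrix with zero diagonal whose rows have $\ell_1$-norm at most $D$. If $|N(U,V)|\le\alpha\sqrt{|U||V|}$ for all disjoint $U,V$, then the spectral radius of $N$ is at most $\kappa_2\alpha(1+\log(D/\alpha))$.
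\end{lemma}

\section{An Exact Algorithm for Instances of $\model$}

This section describes W-COUNT and shows that it is correct on every input. Randomness enters only in Section~4.

\subsection{General Idea}

Gao's algorithm sets a variable to FALSE when it supports $k$ clauses whose positive parts are disjoint. A variable supports only about $\lambda$ clauses, so this rule stops applying once $k$ is much larger than $\lambda$.

We argue about all the true variables together. If $S$ is a solution, every clause supported by a member of $S$ has a positive variable in $S$. Hence
\begin{equation}\label{eq-sol}
\sigma(S)\le a(S).
\end{equation}
For a typical set of size $k$, the left side is about $\lambda k$ and the right side is about $(d-1)\lambda k^2/n$. This suggests that a solution must have $k\ge n/(d-1)$ unless it is an atypical set.

For large $k$, an estimate of $\cut{M}$ shows that no set is atypical enough. For small $k$, atypical sets can exist and can be solutions. The algorithm then builds a set $W$ of exceptional variables, together with an eigenvalue certificate that \emph{every} small solution is contained in $W$. As in \cite{gao}, it finishes by brute force on the components and dynamic programming across them.

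\subsection{Details of the Algorithm W-COUNT}

\begin{algorithm}[ht]
\caption{W-COUNT}
\begin{algorithmic}[1]
\REQUIRE A $d$-CNF formula $\F$ and an integer $0\le k\le n$
\ENSURE The number of solutions of weight $k$
\STATE If $k>n/2$, negate every literal of $\F$ and replace $k$ by $n-k$.
\STATE Compute $\sigma,\ell,R,A,M$. If $\ell=0$, return the result of exhaustive search.
\STATE If $k>n/(4d)$, compute $\Gamma$ for $M$ by Lemma~\ref{lem-an}. In this case return $0$ if $\ell k\,(1-(d-1)k/n)>R+\Gamma$, and return the result of exhaustive search if not.
\STATE Let $B=\{x:\sigma(x)<3\ell/4\text{ or }A(\{x\},X)>4d\ell\}$.
\STATE Try the sets $Z\subseteq X$ in order of increasing size. Stop at the first one for which the principal submatrix of $M$ on $X\setminus(B\cup Z)$ has no eigenvalue above $\ell/2$.
\STATE Put $W=B\cup Z$. While some $x\notin W$ supports more than $\ell/4$ clauses that contain a variable of $W$, add $x$ to $W$.
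\STATE Set the variables outside $W$ to FALSE. Delete the satisfied clauses and the false literals. Return $0$ if an empty clause arises.
\STATE For each component $K$ of $W$, compute by brute force $P_K(z)=\sum_S z^{|S|}$, summed over the sets $S\subseteq K$ that satisfy the remaining clauses on $K$.
\STATE Return the coefficient of $z^k$ in $\prod_KP_K(z)$.
\end{algorithmic}
\end{algorithm}

The steps are listed in Algorithm~1. The algorithm does not need to know $p$. The test in Line~5 asks whether a rational matrix is positive semidefinite, which can be decided exactly in polynomial time. The set $Z=X$ always passes. The components in Line~8 refer to the residual graph of $\F$.

If the count is positive, a solution is found by tracing a nonzero coefficient back through the partial products in Line~9, or is supplied by the exhaustive search. It is complemented if Line~1 negated the formula.

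\subsection{Correctness and Time Complexity of W-COUNT}

\begin{proposition}\label{prop-correct}
W-COUNT is correct on every input and always stops within $2^nn^{O(1)}$ steps. If it reaches Line~4, its running time is at most
\[
n^{O(1)}\Bigl(\sum_{i\le|Z|}\binom ni+2^{L}\Bigr),
\]
where $L$ is the largest size of a component of $W$ (and $L=0$ if $W$ is empty).
\end{proposition}

\begin{proof}
The time bounds follow from the description. Line~1 preserves the count. If $S$ is a solution of weight $k$, then \eqref{eq-sol} and \eqref{eq-mix} give
\[
\ell k-R\le\sigma(S)\le a(S)\le\Gamma+(d-1)\ell k^2/n,
\]
so the answer $0$ in Line~3 is correct.

The variables of a clause left after Line~7 are pairwise adjacent, and hence lie in one component of $W$. Lines~7--9 therefore count the solutions of weight $k$ contained in $W$. The next lemma shows that there are no others.
\end{proof}

\begin{lemma}
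Every solution $S$ with $|S|\le n/(4d)$ is contained in the set $W$ produced by Line~6.
\end{lemma}

\begin{proof}
Suppose that $T=S\setminus W$ is nonempty. Each $x\in T$ supports at least $3\ell/4$ clauses, and at most $\ell/4$ of them meet $W$. Each of the others has a positive variable in $S$, and that variable lies in $T$. Hence $a(T)\ge\ell|T|/2$.

On the other hand, $T$ avoids $B\cup Z$, so $M(T,T)\le\ell|T|/2$ by Line~5. Since $\ell>0$, inequality \eqref{eq-mix} gives
\[
a(T)\le\frac{\ell|T|}{4}+\frac{(d-1)\ell|T|}{4d}<\frac{\ell|T|}{2},
\]
a contradiction.
\end{proof}

\section{Algorithm W-COUNT Runs in Expected Polynomial Time}

By Proposition~\ref{prop-correct}, we must show that exhaustive search, a large set $Z$ and a large component are each unlikely enough to pay for their cost. We do so by proving the following proposition. In it, $(n/\tau)^{2\tau}$ is read as $1$ when $\tau=0$.

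\begin{proposition}\label{prop-main}
There are constants $\lambda_0,n_0,C_0$ such that the following holds for $\lambda\ge\lambda_0$ and $n\ge n_0$. Let the formula entering Line~2 be $\lambda$-admissible. Then there are an event $\mathcal{E}$ and integer random variables $0\le\tau\le n/3$ and $\nu\ge0$, all determined by that formula, such that
\begin{enumerate}
\item[(i)] $\prob{\text{not }\mathcal{E}}\le3\cdot2^{-n}$, $\ \E(n/\tau)^{2\tau}\le2$, and $\E\,2^\nu\le n+1$;
\item[(ii)] on $\mathcal{E}$, we have $\ell\ge0.9\lambda$ and $R+\Gamma\le C_0n\sqrt\lambda$;
\item[(iii)] on $\mathcal{E}$, Lines~4--6 produce sets with $|Z|\le\tau$ and $L\le\max(3\tau,\nu)$.
\end{enumerate}
\end{proposition}

We first fix the constants. Choose $0<\gamma\le1/20$ so small that
\begin{equation}\label{eq-gamma}
\kappa_2\sqrt{14d\gamma}\,\Bigl(1+\frac12\log\frac{7d}{2\gamma}\Bigr)\le0.45 .
\end{equation}
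Put $\delta=(\gamma/(3d))^2$, $n_0=1/\delta$ and $h=\lfloor\delta n\rfloor$, so that $h\ge\delta n/2$. The constant $\lambda_0$ is chosen last. Below, ``for large $\lambda$'' means for all $\lambda$ above a constant depending only on $d$.

The sets $Z$ and $W$ depend on the whole formula. We control them through two kinds of local obstruction.

\begin{definition}
A nonempty set $U$ is \textbf{dense} if $a(U)\ge\gamma\lambda|U|$. A variable $x$ is \textbf{irregular} if $\sigma(x)<0.9\lambda$ or $A(\{x\},X)>3d\lambda$.

Let $\tau$ be the largest size of a dense set with at most $h$ elements. Let $\nu$ be the largest size of a connected set in which at least a third of the variables are irregular. Each is $0$ if there is no such set.
\end{definition}

Let $\mathcal{G}$ be the event that for all $U,V\subseteq X$,
\[
\bigl|\sigma(U)-\lambda|U|\bigr|\le6dn\sqrt\lambda
\quad\text{and}\quad
\bigl|A(U,V)-\E A(U,V)\bigr|\le6dn\sqrt\lambda .
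\]
Let $\mathcal{E}$ be the event that $\mathcal{G}$ holds, $\tau\le h/3$, and at most $h/3$ variables are irregular. We begin with four probability estimates.

\begin{lemma}\label{lem-global}
For large $\lambda$, the event $\mathcal{G}$ fails with probability at most $2^{-n}$. On $\mathcal{G}$,
\[
0.9\lambda\le\ell\le1.1\lambda,\qquad R\le12dn\sqrt\lambda,\qquad\cut{M}\le12d^2n\sqrt\lambda,
\]
and every variable of $B$ is irregular.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem-chernoff}(a) with $b=2d$, $\mu=2d\lambda n$ and $t=6dn\sqrt\lambda$. Each of the at most $2\cdot4^n$ inequalities fails with probability at most $2e^{-3n}$. The total is at most $4\cdot5^{-n}\le2^{-n}$.

On $\mathcal{G}$, taking $U=X$ gives $|\ell-\lambda|\le6d\sqrt\lambda$. The bounds on $\ell$ and $R$ follow. Also
\[
\cut{M}\le\cut{A-\E A}+2(d-1)n|\ell-\lambda|\le12d^2n\sqrt\lambda .
\]
The last claim holds because $3\ell/4<0.9\lambda$ and $4d\ell>3d\lambda$.
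\end{proof}

\begin{lemma}\label{lem-dense}
For large $\lambda$ and $1\le t\le h$, a dense set of size $t$ exists with probability at most $(t/n)^{\gamma\lambda t/(4d)}$.
\end{lemma}

\begin{proof}
If $|U|=t$, then $\E\,a(U)\le d\lambda t^2/n$. By Lemma~\ref{lem-chernoff}(b) and $t/n\le\delta$,
\[
\prob{U\text{ is dense}}\le\Bigl(\frac{edt}{\gamma n}\Bigr)^{\gamma\lambda t/d}\le\Bigl(\frac tn\Bigr)^{\gamma\lambda t/(2d)}.
\]
There are at most $(en/t)^t\le(n/t)^{2t}$ sets $U$. The lemma follows once $\gamma\lambda\ge8d$.
\end{proof}

The next lemma allows conditioning on a few clauses. We need this because the clauses that connect a set also affect the regularity of its variables. Put $\eta=10^{-4}d^{-2}$.

\begin{lemma}\label{lem-irregular}
Let $U$ be a set of $u\ge1$ variables. Let $\mathcal{C}$ be a set of at most $3u$ clauses with $\prob{\mathcal{C}\subseteq\F}>0$. For large $\lambda$,
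\[
\prob{\text{all variables of }U\text{ are irregular}\mid\mathcal{C}\subseteq\F}\le e^{-\eta\lambda u}.
\]
\end{lemma}

\begin{proof}
If all of $U$ is irregular, some $U'\subseteq U$ of size $u'=\lceil u/2\rceil$ satisfies
\[
\sigma(U')<0.9\lambda u'\quad\text{or}\quad A(U',X)>3d\lambda u'.
\]
We can sample the conditional distribution by drawing an unconditioned formula and overwriting the at most $6u'$ subsets that carry $\mathcal{C}$. Overwriting changes each of the two quantities by at most $12du'\le\lambda u'/20$. Their unconditioned means are $\lambda u'$ and $2(d-1)\lambda u'$. So, before overwriting, one of them differed from its mean by at least $\lambda u'/20$.

Apply Lemma~\ref{lem-chernoff}(a) with $b=2d$ and $\mu=2d\lambda u'$, and sum over $U'$. The probability is at most
\[
2^u\cdot4\exp\Bigl(-\frac{\lambda u'}{4800d^2}\Bigr)\le8^u\exp\Bigl(-\frac{\lambda u}{9600d^2}\Bigr)\le e^{-\eta\lambda u}.\qedhere
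\]
\end{proof}

\begin{lemma}\label{lem-connected}
For large $\lambda$ and every $t\ge1$, we have $\prob{\nu=t}\le n4^{-t}$.
\end{lemma}

\begin{proof}
Suppose $\nu=t$. Take a connected set $K$ of size $t$, a set $U\subseteq K$ of $\lceil t/3\rceil$ irregular variables, and a variable $x\in K$. For each edge of a spanning tree of $K$, choose a clause of $\F$ containing both ends. This gives a set $\mathcal{C}$ of $s\le t-1$ distinct clauses. We take a union bound over the triples $(x,\mathcal{C},U)$.

The clauses of $\mathcal{C}$ can be arranged as the non-root nodes of an ordered tree with root $x$, in such a way that each clause shares a variable with its parent. There are at most $4^s$ ordered rooted trees with $s$ edges. Given its parent, a clause can be chosen in at most $d2^d\binom{n-1}{d-1}$ ways. Moreover $\prob{\mathcal{C}\subseteq\F}\le q^s$.

The set $U$ lies among the at most $dt$ variables consisting of $x$ and the variables of $\mathcal{C}$, so there are at most $2^{dt}$ choices for it. Since $s\le3|U|$, Lemma~\ref{lem-irregular} applies. Thus
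\[
\prob{\nu=t}\le n\sum_{s<t}(4d2^d\lambda)^s\,2^{dt}e^{-\eta\lambda t/3}
\le n\bigl(8d\,4^d\lambda e^{-\eta\lambda/3}\bigr)^t\le n4^{-t}.\qedhere
\]
\end{proof}

The remaining two lemmas are deterministic. The first says that deleting one dense set, along with $B$, removes all the large eigenvalues.

\begin{lemma}\label{lem-spectral}
For large $\lambda$, on $\mathcal{E}$, Line~5 finds a set with $|Z|\le\tau$.
\end{lemma}

\begin{proof}
Let $Z^*$ be a dense set of size $\tau$, or the empty set if $\tau=0$. No subset of $X\setminus Z^*$ of size at most $h/2$ is dense. Otherwise, by \eqref{eq-add}, its union with $Z^*$ would be a dense set of size greater than $\tau$ and at most $h$.

Let $N$ be the principal submatrix of $M$ on $X'=X\setminus(B\cup Z^*)$. Its diagonal is zero. By the definition of $B$, its rows have $\ell_1$-norm at most $4d\ell+2(d-1)\ell\le7d\lambda$. Put $D=7d\lambda$.

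Let $U,V\subseteq X'$ be disjoint, with $1\le|U|\le|V|$. We claim that
\begin{equation}\label{eq-disc}
|N(U,V)|\le2\gamma\lambda|V|.
\end{equation}
Suppose first that $|U|+|V|\le h/2$. Then $N(U,V)$ is the difference of two nonnegative terms. The first is $A(U,V)\le a(U\cup V)<2\gamma\lambda|V|$. Since $|U|\le h/4\le\delta(n-1)/2$, the second is
\[
\frac{2(d-1)\ell|U||V|}{n-1}\le1.1\,d\delta\lambda|V|\le2\gamma\lambda|V|.
\]
Suppose next that $|U|+|V|>h/2$. Then $|V|\ge\delta n/8$, and Lemma~\ref{lem-global} gives $|N(U,V)|\le12d^2n\sqrt\lambda\le2\gamma\lambda|V|$ for large $\lambda$. This proves \eqref{eq-disc}.

We also have $|N(U,V)|\le D|U|$. Taking the geometric mean of the two bounds,
\[
|N(U,V)|\le\lambda\sqrt{14d\gamma}\,\sqrt{|U||V|}.
\]
By Lemma~\ref{lem-bl} and \eqref{eq-gamma}, the spectral radius of $N$ is at most $0.45\lambda\le\ell/2$. So $Z^*$ passes the test in Line~5, and the first set that passes is no larger.
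\end{proof}

\begin{lemma}\label{lem-components}
For large $\lambda$, on $\mathcal{E}$, every component of $W$ has at most $\max(3\tau,\nu)$ variables.
\end{lemma}

\begin{proof}
Call a variable \emph{late} if it is added by the loop in Line~6. A late variable supports more than $\ell/4$ clauses, each having a positive variable that entered $W$ earlier. Note that $\ell/12\ge0.075\lambda\ge\gamma\lambda$.

We first show that $|W|<h$. By Lemmas~\ref{lem-global} and~\ref{lem-spectral}, the loop starts from a set of size at most $2h/3$. Suppose that it reaches a set $W_0$ of size $h$. At least $h/3$ members of $W_0$ are late, so $a(W_0)\ge\ell h/12\ge\gamma\lambda h$. Thus $W_0$ is dense, which contradicts $\tau\le h/3$.

Now let $K$ be a component of $W$. Each of its variables lies in $B$, lies in $Z$, or is late, so one of the following cases occurs.
\begin{enumerate}
\item At least a third of $K$ lies in $B$. These variables are irregular, so $|K|\le\nu$.
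\item At least a third of $K$ lies in $Z$. Then $|K|\le3|Z|\le3\tau$.
\item At least a third of $K$ is late. A variable of $W$ that shares a clause with a member of $K$ belongs to $K$, so $a(K)\ge\ell|K|/12$. Then $K$ is dense and $|K|<h$, which gives $|K|\le\tau$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-main}]
Part (ii) follows from Lemmas~\ref{lem-global} and~\ref{lem-an}, and part (iii) from Lemmas~\ref{lem-spectral} and~\ref{lem-components}.

For part (i), take $\lambda_0$ large. By Lemma~\ref{lem-dense},
\[
\prob{\tau>h/3}\le n\,2^{-\gamma\lambda\delta n/(24d)}\le2^{-n}.
\]
By Lemma~\ref{lem-irregular} with $\mathcal{C}=\emptyset$, more than $h/3$ variables are irregular with probability at most $2^ne^{-\eta\lambda\delta n/6}\le2^{-n}$. Together with Lemma~\ref{lem-global}, this bounds the probability that $\mathcal{E}$ fails.

Once $\gamma\lambda\ge12d$, Lemma~\ref{lem-dense} also gives $\prob{\tau=t}\le(t/n)^{3t}$. Therefore
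\[
\E(n/\tau)^{2\tau}\le1+\sum_{t=1}^h(t/n)^t\le2 .
\]
Finally, Lemma~\ref{lem-connected} gives $\E\,2^\nu\le1+n\sum_{t\ge1}2^{-t}=n+1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th-main}}]
Correctness is part of Proposition~\ref{prop-correct}. Let $C=\max(\sqrt{\lambda_0},5dC_0)$. If some $k$ satisfies \eqref{eq-range}, then $\lambda\ge\lambda_0$. We may assume $n\ge n_0$, since smaller inputs take constant time.

Consider the weights $k\le n/2$ that satisfy \eqref{eq-range}, and suppose that $\mathcal{E}$ holds. Then $\ell>0$. If $k>n/(4d)$, we have
\[
\ell k\Bigl(1-\frac{(d-1)k}{n}\Bigr)\ge0.9\lambda\cdot\frac{n}{4d}\cdot\frac{C}{\sqrt\lambda}>C_0n\sqrt\lambda\ge R+\Gamma,
\]
so Line~3 returns $0$ in polynomial time. If $k\le n/(4d)$, the algorithm reaches Line~4. Both $\sum_{i\le\tau}\binom ni$ and $2^{3\tau}$ are at most $(n/\tau)^{2\tau}$. By Propositions~\ref{prop-correct} and~\ref{prop-main}(iii), the time is then at most $n^{O(1)}((n/\tau)^{2\tau}+2^\nu)$.

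Neither bound depends on $k$. Hence the maximum running time over these weights has expectation at most
\[
n^{O(1)}\Bigl(\E(n/\tau)^{2\tau}+\E\,2^\nu+2^n\,\prob{\text{not }\mathcal{E}}\Bigr)=n^{O(1)}.
\]
For the weights $k>n/2$, apply the same argument to the negated formula, which is also $\lambda$-admissible. Adding the two bounds proves the theorem.
\end{proof}

\section{Discussions}

Theorems~\ref{th-main} and~\ref{th-all} show that on $\model$ the weight does not have to be treated as a parameter until it is linear in $n$. They also answer the algorithmic side of the two questions that close \cite{gao}. The first concerns MINI-WEIGHTED $d$-SAT, which Theorem~\ref{th-all} covers. The second asks what happens when isolated variables may not be used. Each isolated variable contributes a factor $1+z$ in Line~9, so it is enough to omit these factors and to exclude such variables from any exhaustive search. The time bound of Theorem~\ref{th-main} is unchanged in the range \eqref{eq-range}.

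Several questions remain. The constant $\varepsilon$ in Theorem~\ref{th-all} is very small, and we do not know which linear weights are tractable when $\lambda$ is a moderate constant. For $d\ge3$, a window of width $O(n/\sqrt\lambda)$ separates Theorem~\ref{th-main} from the lower bound in Appendix~B. That bound concerns one proof system and is not a lower bound for all algorithms. Finally, we have not treated the variant in \cite{gao} where every clause has at least $d'\ge2$ negated literals. There no variable supports a clause, so a different certificate is needed.

\section{Appendix A -- Extension to All Densities}

A sparse formula has many \emph{isolated} variables, that is, variables occurring in no clause. Gao \cite{gao} observed that these give solutions. We need an exponential tail bound on their number.

\begin{lemma}\label{lem-isolated}
For every constant $\Delta\ge1$ there is a constant $c_1>0$ such that, if $p\binom{n-1}{d-1}\le\Delta$ and $n$ is large, then $\model$ has at least $c_1n$ isolated variables with probability at least $1-e^{-c_1n}$.
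\end{lemma}

\begin{proof}
Let $\rho=e^{-2\Delta}$ and $\beta=\rho/(4ed^2\Delta)$. Fix a set $V$ of $v=\lfloor\beta n\rfloor$ variables. Call $x\in V$ \emph{free} if no clause meets $V$ in exactly $\{x\}$. These events are independent. For large $n$ we have $p\le1/2$, so each has probability at least $(1-p)^{\binom{n-1}{d-1}}\ge\rho$. Comparing with a binomial variable of mean $\rho v$, Lemma~\ref{lem-chernoff}(a) shows that at least $\rho v/2$ variables are free, except with probability $2e^{-\rho v/12}$.

The expected number of clauses with two or more variables in $V$ is at most
\[
\binom v2\binom{n-2}{d-2}p\le\frac{\beta d\Delta v}{2}.
\]
By Lemma~\ref{lem-chernoff}(b), there are at most $\rho v/(4d)$ such clauses, except with probability $2^{-\rho v/(4d)}$. They then contain at most $\rho v/4$ variables. Every other free variable is isolated, which leaves at least $\rho v/4$ isolated variables.
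\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th-all}}]
If the formula has no monotone clause and at least $k$ isolated variables, output $k$ of them as the true variables. Otherwise, run W-COUNT and a search through all $k$-subsets of $X$ in alternation, and use the answer that comes first. This procedure is always correct.

We take $\varepsilon\le1/(4d)$. If $\lambda\ge4C^2$, every $k\le\varepsilon n$ satisfies \eqref{eq-range}, and Theorem~\ref{th-main} gives the time bound.

If $\lambda<4C^2$, apply Lemma~\ref{lem-isolated} with $\Delta=2^{d+2}C^2$. Decrease $\varepsilon$ so that $\varepsilon\le c_1$ and $\varepsilon\log(e/\varepsilon)\le c_1$. For $k\le\varepsilon n$ and large $n$, the search is started with probability at most $e^{-c_1n}$. It takes at most $(e/\varepsilon)^{\varepsilon n}n^{O(1)}\le e^{c_1n}n^{O(1)}$ steps, so the expected time is polynomial.
\end{proof}

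\section{Appendix B -- Weights beyond $n/(d-1)$}

In a dense enough formula, the weights left out by Theorem~\ref{th-main} almost never have solutions.

\begin{lemma}\label{lem-first}
If $\lambda\ge8d^2$, then with probability at least $1-e^{-n}$ the formula $\model$ has no solution of weight at least $n/(4d)$.
\end{lemma}

\begin{proof}
At least $|S|\binom{n-1}{d-1}/d$ of the $d$-subsets meet a given set $S$. On each of them, the unique clause falsified by $S$ is non-monotone and appears with probability $q$. So $S$ is a solution with probability at most $e^{-\lambda|S|/d}$, which is at most $e^{-2n}$ when $|S|\ge n/(4d)$. Now sum over $S$.
\end{proof}

Thus, for $\lambda\ge\max(4C^2,8d^2)$, one can handle \emph{every} weight in expected polynomial time if a wrong answer is tolerated with probability $e^{-n}$: answer ``no'' whenever $k>n/(4d)$. The difficulty lies in certifying that answer.

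\subsection{A Sum-of-Squares Lower Bound}

A degree-$D$ \emph{pseudoexpectation} for a system of polynomial equations is a linear functional $\pE$ on the polynomials of degree at most $D$. It must satisfy $\pE1=1$, $\pE f^2\ge0$ when $\deg f\le D/2$, and $\pE(fg)=0$ when $g=0$ is an equation of the system and $\deg(fg)\le D$. If one exists, the system has no sum-of-squares refutation of degree $D$.

We encode $(\F,k)$ by the equations $x^2=x$ for $x\in X$, the equation $\sum_xx=k$, and one equation $\prod_{i=1}^d(1-l_i)=0$ for each clause $l_1\vee\cdots\vee l_d$. Here $\overline{x}$ stands for $1-x$.

\begin{theorem}\label{th-sos}
Fix $d\ge3$ and $0<\zeta<1/2$. Let $1\le\lambda\le n^{1/2-\zeta}$, and let $n$ be a multiple of $2(d-1)$. With high probability, for every integer $k$ with $\min(k,n-k)\ge n/(d-1)$, the instance $(\model,k)$ has a pseudoexpectation of degree $\Omega(n/\lambda^{2/(1-\zeta)})$. The implied constant depends only on $d$ and $\zeta$.
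\end{theorem}

We enforce the weight inside small blocks of variables. The idea of replacing a global constraint by local ones is taken from \cite{kos}. The pseudoexpectation comes from the following theorem, in which a distribution on $\mathbb{Z}_b^d$ is \emph{pairwise uniform} if every two coordinates are uniform on $\mathbb{Z}_b^2$.

\begin{lemma}[Kothari, Mori, O'Donnell and Witmer \cite{kmow}]\label{lem-kmow}
Fix $d\ge3$, $b\ge2$ and $0<\zeta<1$. Consider $N$ variables $z_v$ over $\mathbb{Z}_b$ and a set of constraints. Each constraint consists of $d$ distinct variables and a pairwise uniform distribution on their values. Let $r\le N$ exceed a suitable constant, and suppose that any $s\le r$ constraints involve at least $(d-\frac{3-\zeta}{2})s$ variables.

Then there is a pseudoexpectation of degree $\Omega(r)$, in indicators $y_{v,c}$ of the events $z_v=c$, for the following equations: $y_{v,c}^2=y_{v,c}$; $y_{v,c}y_{v,c'}=0$ for $c\ne c'$; $\sum_cy_{v,c}=1$; and $\prod_iy_{v_i,c_i}=0$ whenever $(c_1,\dots,c_d)$ is outside the support of a constraint on $(v_1,\dots,v_d)$.
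\end{lemma}

This is the main theorem of \cite{kmow} in the framework of its Section~2, with their parameters $\tau=3$ and $\mathrm{SMALL}=r/2$. Their Plausibility Assumption requires $2(m-w)\le(3-\zeta)s$ for certain subgraphs of the incidence graph with $s\le r$ constraints, $w$ variables and $m$ edges. Adding the missing edges at these constraints cannot decrease $m-w$, so the expansion condition above implies it.

Put $b=d-1$, and fix a partition of $X$ into \emph{cells} of size $2b$.

\begin{lemma}\label{lem-cells}
Under the hypotheses of Theorem~\ref{th-sos}, there is an $r=\Theta(n/\lambda^{2/(1-\zeta)})$, with $r\le n/(2d^2)$ and $r\to\infty$, such that with high probability
\begin{enumerate}
\item[(a)] any $s\le r$ clauses of $\model$ meet at least $(d-\frac{3-\zeta}{2})s$ cells;
\item[(b)] no cell contains two edges of the residual graph.
\end{enumerate}
\end{lemma}

\begin{proof}
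Write $\xi=d-\frac{3-\zeta}{2}$, and let $1\le s\le n/(2d^2)$. A family of $s$ clauses violating (a) lies within some $\lfloor\xi s\rfloor$ cells. These cells can be chosen in at most $(en/s)^{\xi s}$ ways, and they contain at most $(2d^2s)^d$ subsets of size $d$. Since $p=O(\lambda/n^{d-1})$, such a family exists with probability at most
\[
\Bigl(\frac{en}{s}\Bigr)^{\xi s}\Bigl(\frac{e(2d^2s)^dp}{s}\Bigr)^s
\le\Bigl(C_1\lambda\Bigl(\frac sn\Bigr)^{(1-\zeta)/2}\Bigr)^s
\]
for a constant $C_1\ge d$. Let $r=n(2C_1\lambda)^{-2/(1-\zeta)}$. Then $r\le n/(2d^2)$ and $r=\Omega(n^{\zeta/(1-\zeta)})$. The sum of the bounds over $s\le r$ is at most $\sum_{s\ge1}2^{-s}(s/r)^{(1-\zeta)/2}=o(1)$.

Two edges in a cell arise either from one clause with at least three variables in the cell, or from two clauses with at least two variables each in the cell. The expected numbers of these configurations are $O(n\cdot n^{d-3}p)=O(\lambda/n)$ and $O(n(n^{d-2}p)^2)=O(\lambda^2/n)$. Both tend to zero, which proves (b).
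\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th-sos}}]
Assume the conclusions of Lemma~\ref{lem-cells}. Split each cell into two \emph{blocks} of size $b$, separating the ends of its edge if it has one. There are $N=n/b$ blocks, and every clause meets $d$ different blocks. Any family of clauses meets at least as many blocks as cells.

Since $N\le k\le(b-1)N$, we can give each block $v$ an integer $k_v\in\{1,\dots,b-1\}$ so that $\sum_vk_v=k$. Name the variables of block $v$ as $x_{v,j}$ with $j\in\mathbb{Z}_b$. Introduce a variable $z_v\in\mathbb{Z}_b$ with indicators $y_{v,c}$, and substitute
\begin{equation}\label{eq-sub}
x_{v,j}=\sum_{i=0}^{k_v-1}y_{v,j-i}.
\end{equation}
For each value of $z_v$, exactly $k_v$ variables of the block are true. The value $z_v=j$ makes $x_{v,j}$ true, and the value $z_v=j+1$ makes it false. So a clause on the blocks $v_1,\dots,v_d$ has values $c_1,\dots,c_d$ such that it is satisfied whenever $z_{v_i}=c_i$ for some $i$.

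We attach a distribution to this clause. Let $\theta=1/b$. Choose $I=\{1,\dots,d\}$ with probability $\theta^2$, and choose each singleton $I=\{i\}$ with probability $\theta-\theta^2$. These probabilities sum to $d\theta-(d-1)\theta^2=1$. Set $z_{v_i}=c_i$ for $i\in I$. For $i\notin I$, choose $z_{v_i}$ independently and uniformly from $\mathbb{Z}_b\setminus\{c_i\}$. Each index lies in $I$ with probability $\theta$, and each pair with probability $\theta^2$. Hence the distribution is pairwise uniform. Since $I$ is never empty, every point of its support satisfies the clause.

Lemma~\ref{lem-kmow} now gives a pseudoexpectation of degree $\Omega(r)$ in the indicators. Compose it with the linear substitution \eqref{eq-sub}, which preserves squares and does not raise degrees. The equations on the indicators imply $x_{v,j}^2=x_{v,j}$ and $\sum_jx_{v,j}=k_v$. They also reduce each clause polynomial to a sum of monomials lying outside the support of its distribution. None of these reductions raises the degree, so we obtain a pseudoexpectation for $(\model,k)$.
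\end{proof}

\subsection{A Reduction from the Refutation of Random Formulas}

For the middle weight there is also evidence that does not refer to a proof system. Let $\Phi$ be the ordinary random formula in which each $d$-subset independently carries, with probability $2^dp/(2^d-1)$, a uniform choice among all its $2^d$ clauses. It has $2^d\lambda n/d$ clauses in expectation.

\begin{proposition}
Let $p\le1/2$ and $\lambda\ge8d^2$. Suppose that an always-correct algorithm for WEIGHTED $d$-SAT runs in expected polynomial time on $(\model,\lfloor n/2\rfloor)$. Then some polynomial-time algorithm declares $\Phi$ unsatisfiable with high probability and never declares a satisfiable formula unsatisfiable.
\end{proposition}

\begin{proof}
For $0\le i\le n$, obtain $\Phi_i$ from $\Phi$ by negating all literals on the first $i$ variables and then deleting the monotone clauses. Each $\Phi_i$ is distributed as $\model$. Let $T(n)$ be a polynomial bound on the expected time. Run the algorithm on each $(\Phi_i,\lfloor n/2\rfloor)$ for $n^2T(n)$ steps, and declare $\Phi$ unsatisfiable if every run answers ``no''. By Markov's inequality and Lemma~\ref{lem-first}, this happens with high probability.

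Suppose that $\Phi$ has a solution of weight $w$. Flipping its first $i$ coordinates gives a solution of $\Phi_i$. As $i$ goes from $0$ to $n$, the weight moves from $w$ to $n-w$ in steps of one, so it equals $\lfloor n/2\rfloor$ for some $i$. That run cannot answer ``no''.
\end{proof}

For $d=3$, the weight $n/2$ is exactly the boundary $n/(d-1)$. The task in the conclusion is then the refutation of random 3-CNF formulas, which Feige \cite{feige} conjectured to be intractable at every large constant density.

\end{document}
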